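\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of Quantitative Approximation for Neural Operators in Nonlinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Furuya, Taniguchi and Okuda states that ReLU neural operators approximate the solution operator of a semilinear parabolic equation within $\epsilon$, with depth $O(\log^2\epsilon^{-1})$ and $O(\epsilon^{-1}\log^2\epsilon^{-1})$ neurons. We prove it using only piecewise linear interpolation, one error identity and one induction. No approximation theorem for neural networks is used, and no stability of the truncated Green function is required. Each Picard step occupies a single layer, and the bounds improve to depth $\log_2\epsilon^{-1}+O(1)$ and $O(\epsilon^{-1})$ neurons. The original formulation identifies two different time integrals. Our proof covers both choices, and an example shows that a consistent choice has to be made.
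\end{abstract}

\section{Introduction}

A neural operator is a network whose inputs and outputs are functions. Its layers combine pointwise operations with integral operators, and it is commonly trained to imitate the solution operator of a partial differential equation (PDE). A basic question is how large the network must be to reach a given accuracy.

For semilinear parabolic equations, Furuya, Taniguchi and Okuda \cite[Theorem~1]{FTO} addressed this question by letting the network carry out Picard's iteration. This paper gives a shorter, elementary proof of their theorem. The starting point is the piecewise linear interpolant of the nonlinearity, continued by constants outside the range of the solution. It is accurate on that range, it is bounded and Lipschitz on the whole line, and it is computed by one ReLU layer. Because of these properties, nothing has to be known about the size of the iterates produced by the network, and they can be compared directly with the solution.

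\subsection{Related works}

For background on neural operators we refer to \cite{Kovachki}. General classes of operators require exponentially large networks \cite{LS}, but for particular PDEs this can be avoided by emulating a convergent algorithm, as in \cite{KLM}. The use of Duhamel's formula with a finite-rank Green function, and the storage of the linear evolution in extra channels, are taken from \cite{FTO}. Later work on Picard-type networks includes generalization bounds \cite{TS}, and gradient-dependent nonlinearities and lower bounds \cite{Schaeffer}.

The proof in \cite[Appendix~D]{FTO} has five lemmas. It passes to a subsequence of truncated kernels, introduces two approximate Picard maps, and shows that both preserve a ball of $L^\infty$. It then compares the exact and approximate iterations by a telescoping sum and assembles the network from deep subnetworks supplied by \cite{GKP}. The invariance of the ball rests on a uniform bound for the truncated kernels. That bound is inferred there from almost everywhere convergence, which does not by itself imply it.

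The closest later argument, and the simplest we know, is due to Furuya, Ozawa and Wang \cite{FOW}. It concerns reaction--diffusion systems in $L^2$, with layers built from Laplacian eigenfunctions. They clip the nonlinearity, which removes the need for an invariant ball, and they use a one-step error recursion. Both ideas appear below as well. Their proof retains the two approximate maps and the exact Picard sequence. It uses the contractivity of the truncated semigroup, and it composes a clipping network with a deep network given by Yarotsky's theorem \cite{Yarotsky}. The resulting depth is again $O(\log^2\epsilon^{-1})$.

Our other ingredients are classical: the representation of a piecewise linear function by one ReLU layer (see e.g.\ \cite{DDFHP}), the stability of a contraction under inexact steps \cite{Ostrowski}, and the refinement of a mesh in the course of an iteration, as in nested iteration for multigrid methods \cite{Hackbusch}.

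\subsection{Our results and contributions}

Theorem~\ref{thm:main} is the theorem of \cite{FTO}, for all the operators, nonlinearities and exponents allowed there, with smaller bounds and explicit constants. Its formulation requires one convention on time integrals, explained in Remark~\ref{rem:interval}. The proof removes three components common to \cite{FTO} and \cite{FOW}.
\begin{itemize}
\item \emph{The approximation theorem for deep networks.} An explicit formula replaces it. There are then no subnetworks to compose, and the neural operator is specified by listing its channels.
\item \emph{The stability estimate for the truncated kernel.} That kernel enters only through its difference from the true one, applied to a bounded function.
\item \emph{The intermediate maps and the exact Picard sequence.} There is one sequence, and one identity relates it to the solution.
\end{itemize}
Using one layer per step saves one logarithm in the depth and one in the number of neurons. Halving the interpolation mesh at each layer saves the remaining logarithm in the number of neurons.

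\subsection{Notation}

\begin{itemize}
\item $D\subset\R^d$ is a bounded domain, $q'$ is the exponent conjugate to $q$, and $\langle f,g\rangle:=\int_Dfg\,dx$.
\item $B_{L^\infty}(R):=\{u_0\in L^\infty(D):\|u_0\|_{L^\infty}\le R\}$.
\item $X:=L^r(0,T;L^s(D))$ and $\mu:=|D|^{1/s}$. Thus $\|1\|_X\le\mu$ when $T\le1$. The norm of $L^\infty((0,T)\times D)$ is written $\|\cdot\|_\infty$.
\item $\sigma(z):=\max\{z,0\}$ is the ReLU function. It acts on vectors componentwise.
\end{itemize}

\section{Local well-posedness for nonlinear parabolic equations}

Let $S_\cL(t)$ be the semigroup solving $\partial_tu+\cL u=0$ in $D$, with the boundary conditions included in $\cL$. Put
\[
(\cS u_0)(t):=S_\cL(t)u_0,\qquad (\cK g)(t):=\int_0^tS_\cL(t-\tau)g(\tau)\,d\tau .
\]
By a solution of $\partial_tu+\cL u=F(u)$, $u(0)=u_0$, we mean a function $u\in X$ with
\begin{equation}\label{P}\tag{P}
u=\cS u_0+\cK F(u).
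\end{equation}
The hypotheses are those of \cite{FTO}.

\begin{assumption}\label{ass:L}
There is $\nu>0$ such that, whenever $1\le q_1\le q_2\le\infty$,
\[
\|S_\cL(t)\|_{L^{q_1}\to L^{q_2}}\le C_\cL\,t^{-\nu(1/q_1-1/q_2)},\qquad 0<t\le1,
\]
with a constant $C_\cL$ independent of $t$.
\end{assumption}

\begin{assumption}\label{ass:F}
The function $F\in C^1(\R;\R)$ vanishes at $0$, and there are $p>1$ and $C_F>0$ with
\[
|F(z_1)-F(z_2)|\le C_F\max\{|z_1|,|z_2|\}^{p-1}|z_1-z_2|,\qquad z_1,z_2\in\R .
\]
\end{assumption}

The exponents of $X$ are subject to
\begin{equation}\label{rs}
r,s\in[p,\infty],\qquad \frac{\nu}{s}+\frac1r<\frac1{p-1}.
\end{equation}
We fix one $C_\cL\ge1$ that serves for $(q_1,q_2)=(\infty,\infty)$, $(s,s)$ and $(s/p,s)$. Given $R>0$, set
\begin{equation}\label{constants}
M:=2C_\cL R,\qquad \lambda:=C_FM^{p-1},\qquad T_0:=\min\Big\{1,\frac1{4C_\cL\lambda}\Big\}.
\end{equation}
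On $[-M,M]$, the function $F$ is $\lambda$-Lipschitz and $|F|\le\lambda M$. For $q=s$ and $q=\infty$ we have $\|(\cK g)(t)\|_{L^q}\le C_\cL\int_0^t\|g(\tau)\|_{L^q}\,d\tau$. For $T\le T_0$, H\"older's inequality in time therefore gives
\begin{equation}\label{K}
\|\cK g\|_X\le\frac1{4\lambda}\|g\|_X,\qquad \|\cK g\|_\infty\le\frac1{4\lambda}\|g\|_\infty .
\end{equation}

\begin{proposition}\label{prop:LWP}
Suppose Assumptions~\ref{ass:L} and \ref{ass:F} and condition \eqref{rs} hold, and let $R>0$ and $0<T\le T_0$. For each $u_0\in B_{L^\infty}(R)$, equation \eqref{P} has exactly one solution $u\in X$, and $\|u\|_\infty\le M$.
\end{proposition}

This defines the solution operator $\Gamma^+:B_{L^\infty}(R)\to X$, $u_0\mapsto u$. The proposition is standard (cf.\ \cite{Weissler}), and we include its proof in Appendix~\ref{app:LWP}.

\section{Neural operator for nonlinear parabolic equations}

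The right side of \eqref{P} consists of a pointwise nonlinearity and two integral operators. The architecture of \cite[Definition~1]{FTO} has the same parts, with kernels formed from two prescribed families of functions.

Let $\varphi=\{\varphi_n\}_{n\in\Lambda}\subset X$ and $\psi=\{\psi_m\}_{m\in\Lambda}\subset L^{r'}(0,T;L^{s'}(D))$, with given initial values $\psi_m(0)\in L^{s'}(D)$. The index set $\Lambda$ is at most countable, and $\Lambda_N$ are increasing subsets with $|\Lambda_N|=N$. Time integrals are taken over an interval $I_t$, and we fix one of the two conventions
\begin{equation}\label{It}
I_t=(0,T)\ \text{ for all }t,\qquad\text{or}\qquad I_t=(0,t)\ \text{ for all }t .
\end{equation}

\begin{definition}[Neural operator]\label{def:NO}
The class $\mathcal{NO}^{L,H,ReLU}_{N,\varphi,\psi}$ consists of the maps $\Gamma:L^\infty(D)\to X$, $u_0\mapsto\hat u^{(L+1)}$, of the following form. Here $\hat u^{(\ell)}\in X^{d_\ell}$, $d_{L+1}=1$ and $H=\sum_{\ell=1}^Ld_\ell$.
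\begin{enumerate}
\item {\bf (Input layer)} With $C^{(0)}_{n,m},b^{(0)}_n\in\R^{d_1}$,
\[
\hat u^{(1)}=\sum_{m,n\in\Lambda_N}C^{(0)}_{n,m}\langle\psi_m(0),u_0\rangle\varphi_n+\sum_{n\in\Lambda_N}b^{(0)}_n\varphi_n .
\]
\item {\bf (Hidden layers)} $\hat u^{(\ell+1)}=\sigma(\mathcal A_\ell\hat u^{(\ell)})$ for $1\le\ell\le L-1$.
\item {\bf (Output layer)} $\hat u^{(L+1)}=\mathcal A_L\hat u^{(L)}$.
\end{enumerate}
Each $\mathcal A_\ell$ is an affine map
\begin{equation}\label{affine}
(\mathcal A_\ell w)(t,x)=W^{(\ell)}w(t,x)+\sum_{m,n\in\Lambda_N}C^{(\ell)}_{n,m}\Big(\int_{I_t}\langle\psi_m(\tau),w(\tau)\rangle\,d\tau\Big)\varphi_n(t,x)+b^{(\ell)}
\end{equation}
with $W^{(\ell)},C^{(\ell)}_{n,m}\in\R^{d_{\ell+1}\times d_\ell}$ and $b^{(\ell)}\in\R^{d_{\ell+1}}$. We call $L$ the depth, $H$ the number of neurons and $N$ the rank. The components of $\hat u^{(\ell)}$ are its channels.
\end{definition}

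\section{Quantitative approximation theorem}

Let $G(t,x,y)$ be the integral kernel of $S_\cL(t)$, extended by zero to $t\le0$. The last hypothesis says that $G$ can be expanded in the families $\varphi$ and $\psi$.

\begin{assumption}\label{ass:G}
There are coefficients $c_{n,m}$ such that the kernels
\[
G_N(t,x;\tau,y):=\sum_{m,n\in\Lambda_N}c_{n,m}\psi_m(\tau,y)\varphi_n(t,x)
\]
satisfy, as $N\to\infty$,
\begin{align*}
C_G(N)&:=\Big\|\,\|G(t-\tau,x,y)-G_N(t,x;\tau,y)\|_{L^{r'}_\tau(I_t;L^{s'}_y)}\Big\|_X\to0,\\
C'_G(N)&:=\Big\|\,\|G(t,x,y)-G_N(t,x;0,y)\|_{L^{s'}_y}\Big\|_X\to0 .
\end{align*}
\end{assumption}

\begin{remark}\label{rem:interval}
In \cite{FTO}, the layers are printed with the interval $(0,T)$, and $C_G(N)$ with $(0,t)$. The proof of Lemma~5 there equates the two corresponding integrals of $G_N$, which amounts to $G_N=0$ for $\tau>t$. When this holds, the two versions of $C_G(N)$ coincide, and our setting with $I_t=(0,T)$ is exactly the printed one.

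We do not require $G_N$ to vanish for $\tau>t$, only that the same interval be used in both places. The choice $I_t=(0,T)$ keeps the printed architecture and matches the examples in \cite[Appendix~C]{FTO}, which expand the zero extension of $G$. The choice $I_t=(0,t)$ keeps the printed assumption and matches the operators estimated in \cite[Appendix~D]{FTO}. Some such convention is necessary: if the two intervals are mixed and nothing more is assumed, the theorem is false (Appendix~\ref{app:example}).
\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:L} and \ref{ass:F} and condition \eqref{rs} hold. Given $R>0$, define $M,\lambda,T_0$ by \eqref{constants}, and put $A:=1+2\mu M(1+\lambda)$. Let $0<T\le T_0$, and let Assumption~\ref{ass:G} hold, with either convention in \eqref{It}. Then, for every $\epsilon\in(0,1)$ and every $N$ with
\begin{equation}\label{rank}
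C_G(N)\le\epsilon/A\quad\text{and}\quad C'_G(N)\le\epsilon/A,
\end{equation}
there is $\Gamma\in\mathcal{NO}^{L,H,ReLU}_{N,\varphi,\psi}$ such that
\[
\sup_{u_0\in B_{L^\infty}(R)}\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^r(0,T;L^s)}\le\epsilon,
\qquad L=\lceil\log_2(A/\epsilon)\rceil,\qquad H\le8A/\epsilon .
\]
\end{theorem}

All large $N$ satisfy \eqref{rank}, and then $C_G(N),C'_G(N)\le\epsilon$. For $\epsilon$ bounded away from $1$, our estimates imply the bounds $L\le C(\log\epsilon^{-1})^2$ and $H\le C\epsilon^{-1}(\log\epsilon^{-1})^2$ of \cite[Theorem~1]{FTO}. Those bounds can only be meant in that range, because they tend to $0$ as $\epsilon\to1$ while $L,H\ge1$.

\begin{proof}[Sketch of proof]
The complete proof is in Appendix~\ref{app:main}. Let $\cS_N$ and $\cK_N$ be the operators $\cS$ and $\cK$ with $G_N$ in place of $G$. Let $f_j$ be the interpolant of $F$ on $[-M,M]$ with mesh $2^{-j}M$, continued by constants. The network computes
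\[
v_0=0,\qquad v_{j+1}=\cS_Nu_0+\cK_Nf_j(v_j),
\]
one step per layer. Since $f_j$ is bounded, replacing $G_N$ by $G$ in one step costs $O(C_G(N)+C'_G(N))$, whatever $v_j$ is. By \eqref{K}, the step then divides the distance to the solution by $4$, up to an interpolation error $O(2^{-j})$. The error after $L$ layers is thus $O(2^{-L}+C_G(N)+C'_G(N))$, and the widths add up to $O(2^L)$.
\end{proof}

\begin{remark}
The network of \cite{FTO} repeats one block with shared weights. This feature is recovered by using $f_L$ in place of every $f_j$. The error estimate is unchanged, the depth is the same, and $H=O(\epsilon^{-1}\log\epsilon^{-1})$.
\end{remark}

\section{Discussion}

Apart from the expansion of $G$, the approximation argument uses three facts: the solution takes values in $[-M,M]$, the function $F$ is Lipschitz there, and $\cK$ has small norm on $X$. Parabolic smoothing and condition \eqref{rs} serve only to make \eqref{P} meaningful and uniquely solvable in all of $X$. The differentiability of $F$ is never used.

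As in \cite{FTO}, the result is local in time, and $H$ counts channels rather than the coefficients $C^{(\ell)}_{n,m}$. A full parameter count needs decay rates for $C_G(N)$ and $C'_G(N)$, which depend on $\varphi$ and $\psi$. Since every rank satisfying \eqref{rank} is admissible, any such rates translate directly into a bound on $N$.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:LWP}}\label{app:LWP}

If $\|v\|_\infty\le M$, then $\|\cS u_0+\cK F(v)\|_\infty\le M/2+M/4$ by \eqref{constants} and \eqref{K}. So $v\mapsto\cS u_0+\cK F(v)$ preserves this ball, and by \eqref{K} it is $\frac14$-Lipschitz there. Banach's fixed point theorem gives a solution with $\|u\|_\infty\le M$.

Let $v\in X$ be another solution. Put
\[
w(t):=\|u(t)-v(t)\|_{L^s},\qquad m(t):=\|u(t)\|_{L^s}+\|v(t)\|_{L^s}.
\]
By \eqref{rs}, the numbers $\theta:=\nu(p-1)/s$ and $\beta:=1-(p-1)/r$ satisfy $0\le\theta<\beta\le1$. Assumptions~\ref{ass:L} and \ref{ass:F} and H\"older's inequality give
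\[
w(t)\le C_\cL C_F\int_0^t(t-\tau)^{-\theta}m(\tau)^{p-1}w(\tau)\,d\tau .
\]
Suppose $w=0$ on $(0,t_0)$, where $t_0\ge0$, and let $J=(t_0,t_1)\subset(0,T)$. Young's inequality $L^{1/\beta}*L^{r/p}\subset L^r$ and H\"older's inequality yield
\[
\|w\|_{L^r(J)}\le C|J|^{\beta-\theta}\|m\|_{L^r(0,T)}^{p-1}\|w\|_{L^r(J)},
\]
with $C$ independent of $J$. Hence $w=0$ on $J$ once $|J|$ is below a threshold independent of $t_0$. Finitely many such steps cover $(0,T)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent{\bf Step 1 (Interpolation).}
For $j\ge0$ let $h_j:=2^{-j}M$. Let $f_j:\R\to\R$ be the continuous function that equals $F$ at the nodes $kh_j$, $|k|\le2^j$, is affine between consecutive nodes, and is constant on $(-\infty,-M]$ and on $[M,\infty)$. If $a_{j,k}$ is the jump of its slope at $kh_j$, then
\begin{equation}\label{relu}
f_j(z)=F(-M)+\sum_{|k|\le2^j}a_{j,k}\,\sigma(z-kh_j),\qquad z\in\R .
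\end{equation}
Each slope is zero or a difference quotient of $F$ on $[-M,M]$, so $f_j$ is $\lambda$-Lipschitz on $\R$. For all $z\in\R$ and $w\in[-M,M]$,
\begin{equation}\label{scalar}
|f_j(z)|\le\lambda M,\qquad |F(w)-f_j(z)|\le\lambda\big(|w-z|+h_j\big).
\end{equation}
The first bound holds because it holds at the nodes. For the second, take a node $z_*$ with $|w-z_*|\le h_j/2$. Since $F(z_*)=f_j(z_*)$, the left side is at most $\lambda|w-z_*|+\lambda|z_*-z|$.

\medskip
\noindent{\bf Step 2 (Error estimate).}
Let $u_0\in B_{L^\infty}(R)$ and $u:=\Gamma^+(u_0)$. Put
\begin{align*}
(\cS_Nu_0)(t,x)&:=\int_DG_N(t,x;0,y)u_0(y)\,dy,\\
(\cK_Ng)(t,x)&:=\int_{I_t}\int_DG_N(t,x;\tau,y)g(\tau,y)\,dy\,d\tau,
\end{align*}
and define $v_j\in X$ by
\[
v_0:=0,\qquad v_{j+1}:=\cS_Nu_0+\cK_Nf_j(v_j).
\]
Subtracting this from \eqref{P} gives
\begin{equation}\label{identity}
u-v_{j+1}=(\cS-\cS_N)u_0+(\cK-\cK_N)f_j(v_j)+\cK\big(F(u)-f_j(v_j)\big).
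\end{equation}
We have $\|u_0\|_{L^s}\le\mu R$, and $\|f_j(v_j)\|_X\le\mu\lambda M$ by \eqref{scalar}. By H\"older's inequality, in $y$ and in $(\tau,y)$ respectively, the $X$-norms of the first two terms on the right of \eqref{identity} add up to at most
\[
\eta:=\mu R\,C'_G(N)+\mu\lambda M\,C_G(N).
\]
Since $\|u\|_\infty\le M$, the third term is controlled by \eqref{K} and \eqref{scalar}. Thus
\[
\|u-v_{j+1}\|_X\le\eta+\tfrac14\big(\|u-v_j\|_X+\mu h_j\big).
\]
As $\|u-v_0\|_X\le\mu h_0$ and $h_{j+1}=h_j/2$, induction gives
\[
\|u-v_j\|_X\le\mu h_j+2\eta,\qquad j\ge0 .
\]
Take $L:=\lceil\log_2(A/\epsilon)\rceil\ge1$. By \eqref{rank} and $2R\le M$,
\[
\|u-v_L\|_X\le\mu(M+2R+2\lambda M)\frac{\epsilon}{A}\le\epsilon .
\]

\medskip
\noindent{\bf Final step (The network).}
It remains to see that $\Gamma(u_0):=v_L$ is a neural operator of the stated size. Since $f_0(0)=F(0)=0$, we have $v_1=\cS_Nu_0$. So $\hat u^{(1)}:=v_1$ is an input layer, with $C^{(0)}_{n,m}=c_{n,m}$ and no bias. For $1\le j\le L-1$ set
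\begin{equation}\label{channels}
\hat u^{(j+1)}:=\sigma\Big(v_1,\ -v_1,\ 1,\ (v_j-kh_j)_{|k|\le2^j}\Big).
\end{equation}
In terms of these channels, \eqref{relu} gives
\[
v_1=\sigma(v_1)-\sigma(-v_1),\qquad v_{j+1}=v_1+\cK_N\big(\alpha_j\hat u^{(j+1)}\big),
\]
where $\alpha_j$ is the row vector $(0,0,F(-M),(a_{j,k})_k)$. The last term is the integral term of \eqref{affine} with coefficients $c_{n,m}\alpha_j$.

Hence, for each $1\le\ell\le L$, both $v_1$ and $v_\ell$ are obtained from $\hat u^{(\ell)}$ by maps of the form \eqref{affine} that do not depend on $u_0$. It follows that \eqref{channels} is a hidden layer and $v_L$ is an output layer. Finally $d_1=1$, and $d_\ell=2^\ell+4\le2^{\ell+1}$ for $2\le\ell\le L$. Therefore $H\le2^{L+2}\le8A/\epsilon$. \qed

\section{An example with mismatched time intervals}\label{app:example}

This appendix justifies the last sentence of Remark~\ref{rem:interval} and is not used in the proof. We show that approximation can fail altogether if the layers integrate over $(0,T)$ while $C_G(N)$ is measured only over $(0,t)$.

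Let $D=(0,\pi)$ and $\rho(y):=\frac12\sin y$. Let $P(t)$ be the Dirichlet heat semigroup, with eigenfunctions $e_n(x):=\sqrt{2/\pi}\,\sin nx$. Define
\[
S_\cL(t)g:=\langle\rho,g\rangle+P(t)\big(g-\langle\rho,g\rangle\big).
\]
This is a semigroup, since it is the identity on constants and equals $P(t)$ on the complementary $P(t)$-invariant subspace $\{\langle\rho,g\rangle=0\}$. It corresponds to $\cL=-\partial_x^2$ with the boundary condition $g(0)=g(\pi)=\langle\rho,g\rangle$. It inherits Assumption~\ref{ass:L} from $P(t)$, with $\nu=1/2$. Take $F(z)=z^2$, $p=r=2$, $s=\infty$ and $R=1$. Then Assumption~\ref{ass:F} and \eqref{rs} hold.

Put $\tilde e_n:=e_n-\langle e_n,1\rangle\rho$, so that $\tilde e_1=0$ and
\[
G(t,x,y)=\rho(y)+\sum_{n\ge2}e^{-n^2t}e_n(x)\tilde e_n(y),\qquad t>0 .
\]
Choose $\Lambda_N=\{1,\dots,N\}$, $c_{n,m}=\delta_{nm}$, $\varphi_1=1$, $\psi_1=\rho$, and
\[
\varphi_n(t,x)=e^{-n^2t}e_n(x),\qquad \psi_n(\tau,y)=e^{n^2\tau}\tilde e_n(y),\qquad n\ge2 .
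\]
The map $g\mapsto g-\langle g,1\rangle\rho$ is bounded from $L^2$ to $L^1$. So for $0\le\tau<t$, Parseval's identity gives
\[
\sup_x\|G(t-\tau,x,\cdot)-G_N(t,x;\tau,\cdot)\|_{L^1}^2\le C\sum_{n>N}e^{-2n^2(t-\tau)} .
\]
The integral of the right side over $t-\tau\in(0,\infty)$ is $O(1/N)$. Hence, for every $T$, both $C'_G(N)$ and the $(0,t)$ version of $C_G(N)$ tend to zero.

For $u_0\equiv1$ the solution is $u(t,x)=(1-t)^{-1}$, so any admissible $T$ lies in $(0,1)$. Let $\Gamma$ be any neural operator whose layers integrate over $(0,T)$. The integrals in \eqref{affine} are then independent of $(t,x)$. By induction on the layers, $\Gamma(u_0)(t,x)$ is a continuous function of $(\varphi_2(t,x),\dots,\varphi_N(t,x))$. This vector tends to zero as $x\to0$, so $\Gamma(u_0)(t,x)$ tends to a number independent of $t$. Consequently
\[
\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^2(0,T;L^\infty)}\ge\min_{c\in\R}\big\|(1-t)^{-1}-c\big\|_{L^2(0,T)}>0,
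\]
and this lower bound does not depend on $L$, $H$ or $N$.

\end{document}
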